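# Tight loss bounds for long-only robust portfolios with diagonal estimation-error matrices of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust portfolio optimization surrounds an estimate of the expected asset returns with an ellipsoid. Cornuéjols, Elçi and Köppe proved that, for finitely many estimates, an ellipsoid with a diagonal matrix can make the loss in expected return arbitrarily small. Their matrix depends on the true expected returns. Allowing the same dependence, we determine how large the ellipsoid must be. Let $n$ be the number of assets, $D$ the range of the true expected returns, $s$ the root-mean-square range of the estimation error, and $R$ a bound on the semi-axes. For every compact set of long-only portfolios and every error distribution with finite second moments, the infimum of the expected loss over diagonal matrices is at most $\min\{D\varphi,s\sqrt\varphi\}$, where $\varphi=\min\{1,8s\sqrt n/R\}$. For $n\ge4$, this bound is tight in the worst case up to an absolute constant. For nondegenerate mean-variance instances, we compute the limit of $R$ times the best loss and characterize when it is positive. In contrast, when the errors are bounded, general matrices achieve arbitrarily small loss with $R$ fixed.

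*Key words:* robust portfolio optimization; estimation-error matrix; ellipsoidal uncertainty; bilevel programming

## 1. Introduction

An investor divides one unit of wealth among $n$ assets and takes no short positions. A portfolio is then a point of $\Delta:=\{x\in\mathbb R^n:\mathbf 1^\top x=1,\ x\ge0\}$. If the vector $\mu$ of expected returns were known, the investor would solve

$$\max\{\mu^\top x: x\in\mathcal X\},\tag{1}$$

where $\mathcal X\subseteq\Delta$ is a nonempty compact set of admissible portfolios. The main example is the mean-variance set of Markowitz (1952),

$$\mathcal X=\{x\in\Delta: x^\top\Sigma x\le v\},\tag{2}$$

where $\Sigma$ is positive definite and $v$ exceeds the minimum of $x^\top\Sigma x$ over $\Delta$.

Only an estimate $\hat\mu$ is available, and substituting it for $\mu$ can be costly (Best and Grauer 1991, Broadie 1993, Chopra and Ziemba 1993). The robust approach maximizes the worst return over the ellipsoid $\{m:(m-\hat\mu)^\top\Xi^{-1}(m-\hat\mu)\le1\}$; see Ben-Tal and Nemirovski (1999) and Ceria and Stubbs (2006). With $\|x\|_\Xi:=\sqrt{x^\top\Xi x}$, this is the problem

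$$\max\{\hat\mu^\top x-\|x\|_\Xi: x\in\mathcal X\}.\tag{3}$$

The usual size parameter is absorbed in the positive definite *estimation-error matrix* $\Xi$. We call the longest semi-axis $\sqrt{\lambda_{\max}(\Xi)}$ the *radius* of $\Xi$.

Stubbs and Vance (2005) recommend diagonal matrices, and Cornuéjols et al. (2022) ask whether this restriction costs anything. Their main result, Theorem 3, concerns the set (2). It states that for any finite list of estimates and any $\epsilon>0$, some diagonal matrix keeps the total loss in true expected return below $\epsilon$. The proof takes the entries of the matrix sufficiently large and gives no bound on them. Cornuéjols et al. (2024) also establish the existence of such matrices, and study their choice empirically. To our knowledge, the size that these matrices need has not been determined.

Related work treats inverse problems for uncertainty sets (Chassein and Goerigk 2018, Chan and Kaw 2020) and learns such sets by first-order methods for bilevel programs (Wang et al. 2026). Yang and Yuan (2026) study the local minimax regret of decisions based on an estimated linear objective.

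**Our contribution.** Let $L(R)$ be the infimum of the expected loss over diagonal matrices of radius at most $R$. Write $\operatorname{osc}(u):=\max_iu_i-\min_iu_i$, and put $D:=\operatorname{osc}(\mu)$ and $s^2:=\mathbb E\operatorname{osc}(\hat\mu-\mu)^2$. Theorem 1 shows that

$$L(R)\le\min\{D\varphi,\ s\sqrt\varphi\},\qquad \varphi:=\min\Big\{1,\frac{8s\sqrt n}{R}\Big\}.\tag{4}$$

The set $\mathcal X$ need not be convex, and $\hat\mu$ may have any distribution with finite second moments. In particular, for $0<\epsilon<\min\{D,s\}$, a closed-form diagonal matrix of radius at most

$$8s\sqrt n\,\min\{D/\epsilon,\ s^2/\epsilon^2\}$$

has expected loss at most $\epsilon$. Theorem 2 shows that (4) is tight up to an absolute constant for all $n\ge4$ and all $D,s,R>0$. The hard instances use the set (2) and only two estimates.

We then examine individual instances of (2) under a nondegeneracy condition. Theorem 3 expresses $\lim_{R\to\infty}R\,L(R)$ as a minimum over one scalar. For Gaussian estimates with nonsingular covariance, this limit is positive exactly when two conditions hold. The optimal portfolio must hold at least three assets, and some excluded asset must have a smaller covariance with it than some held asset. If every excluded asset has a larger covariance than every held asset, we compute $\lim_{R\to\infty} R^2L(R)$ instead.

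These results give a quantitative answer to the question of Cornuéjols et al. (2022). For bounded errors, general matrices reach any loss $\epsilon>0$ at a fixed radius, whereas diagonal matrices can require a radius of order $1/\epsilon$. As in that paper, the matrices depend on $\mu$. The results describe what a class of matrices can achieve and are not an estimation procedure.

Section 2 fixes notation, and Section 3 treats general matrices. Section 4 proves the worst-case bounds, and Section 5 gives the exact asymptotics. Section 6 concludes. Three auxiliary proofs appear in the E-Companion.

## 2. Loss, radius, and optimality conditions

Fix an optimal solution $x^*$ of (1), and let $\operatorname{loss}(x):=\mu^\top(x^*-x)$. A *robust portfolio* for $m\in\mathbb R^n$ is an optimal solution of (3) with $\hat\mu=m$. Let $\operatorname{loss}(m,\Xi)$ be the largest loss of such a portfolio. This function is upper semicontinuous in $m$, hence measurable. Throughout, $\hat\mu$ is a random vector with finite second moments, and

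$$L(R):=\inf\big\{\mathbb E\operatorname{loss}(\hat\mu,\Xi):\ \Xi=\operatorname{diag}(\xi),\ 0<\xi_i\le R^2\text{ for all }i\big\}.\tag{5}$$

If $\hat\mu$ is uniform on $T$ estimates, (5) is the diagonal bilevel program of Cornuéjols et al. (2022), with its objective divided by $T$ and a bound on the radius added.

We write $|\cdot|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. For $x,y\in\Delta$ we have $|u^\top(x-y)|\le\operatorname{osc}(u)$, so no loss exceeds $D$. Comparing a robust portfolio $x$ for $m$ with $x^*$ in (3) gives

$$\operatorname{loss}(x)\le(m-\mu)^\top(x-x^*)+\|x^*\|_\Xi-\|x\|_\Xi.\tag{6}$$

Suppose now that $\mathcal X$ is the set (2) and $\Xi$ is diagonal. The robust portfolio $x$ is unique, and Slater's condition holds (Cornuéjols et al. 2022, Proposition 1). Following that paper, set $z:=\Xi x/N$, where $N:=\|x\|_\Xi$. The Karush–Kuhn–Tucker conditions provide $\lambda\ge0$, $\eta\in\mathbb R$ and $\pi\ge0$ such that

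$$z=m-\eta\mathbf 1-\lambda\Sigma x+\pi,\qquad \pi^\top x=0,\qquad\lambda(v-x^\top\Sigma x)=0.$$

Since $z_i>0$ when $x_i>0$ and $z_i=0$ otherwise, we obtain

$$z_i=\frac{\xi_ix_i}{N}=\big(m_i-\eta-\lambda(\Sigma x)_i\big)_+,\qquad N=z^\top x=m^\top x-\eta-\lambda v.\tag{7}$$

The positive part can be dropped whenever $x_i>0$.

## 3. General matrices need only a fixed radius for bounded errors

We begin with a benchmark for the diagonal class. It penalizes deviation from a reference portfolio, an idea found in Ceria and Stubbs (2006). The proof is a standard exact-penalty argument.

**Proposition 1.** *Let $\Pi:=x^*x^{*\top}/|x^*|^2$ and $\Xi:=R^2(I-\Pi)+\epsilon^2\Pi$, where $0<\epsilon\le R$. If $e:=m-\mu$ satisfies $|e-(e^\top x^*)\mathbf 1|\le R$, then $\operatorname{loss}(m,\Xi)\le\epsilon$. This holds in particular when $\sqrt n\operatorname{osc}(e)\le R$.*

*Proof.* The vector $\tilde e:=e-(e^\top x^*)\mathbf 1$ is orthogonal to $x^*$. Hence, for $x\in\Delta$,

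$$e^\top(x-x^*)=\tilde e^\top x\le R\,|(I-\Pi)x|\le\|x\|_\Xi.$$

Also $\|x^*\|_\Xi=\epsilon|x^*|\le\epsilon$, so (6) gives the claim. The last statement follows from $|\tilde e_i|\le\operatorname{osc}(e)$. □

This matrix is diagonal if $x^*$ holds a single asset. We will use the next instance to show that diagonal matrices cannot match it in general.

**Example 1.** Let $n\ge4$ and $g,s>0$. Take the set (2) with $\Sigma=I$ and $v=3/8$, and let

$$\mu=g\,(\tfrac12,\tfrac14,\tfrac14,-1,\dots,-1),\qquad \hat\mu=\mu\pm\tfrac s2(0,1,-1,0,\dots,0),$$

each sign having probability $1/2$. Put $x^*=(\frac12,\frac14,\frac14,0,\dots,0)$. For $x\in\mathcal X$,

$$\mu^\top(x^*-x)=\frac g2\big(|x-x^*|^2+v-|x|^2\big)+g\sum_{j\ge4}x_j,\tag{8}$$

so $x^*$ is optimal. By Proposition 1, general matrices of radius $s$ achieve arbitrarily small loss.

## 4. Diagonal matrices of bounded radius

### 4.1. Analysis of an explicit matrix

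Cornuéjols et al. (2022) make $\xi_i$ inversely proportional to the weights of an interior portfolio close to $x^*$. We keep the inverse weights but make two changes. We tilt the entries according to the true returns, and we use the radius to cap them, so that no interior portfolio is needed. For $D>0$ and $\alpha>0$, define

$$\zeta_i:=1+\frac{\mu^\top x^*-\mu_i}{2D},\qquad \frac1{\xi_i}:=\frac{x_i^*}{\alpha^2\zeta_i}+\frac1{R^2}.\tag{9}$$

Then $1/2\le\zeta_i\le3/2$ and $0<\xi_i\le R^2$.

**Theorem 1.** *Let $\mathcal X\subseteq\Delta$ be nonempty and compact.*

1. *If $D>0$ and $0<\alpha\le R/(4\sqrt n)$, then the matrix (9) satisfies, for every $m\in\mathbb R^n$,*
$$\operatorname{loss}(m,\Xi)\le\min\{\alpha,2D\}\Big(\frac{\operatorname{osc}(m-\mu)^2}{\alpha^2}+\frac{4n\alpha^2}{R^2}\Big).\tag{10}$$
2. *The bound (4) holds for every $R>0$. If $D>0$ and $0<\varphi<1$, the matrix (9) with $\alpha^2=sR/(2\sqrt n)$ has expected loss at most $\min\{D\varphi,s\sqrt\varphi\}$.*

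*Proof.* We bound $\|x\|_\Xi$ from below by a linear function that cancels most of the estimation error in (6). First observe that

$$\zeta^\top x=1+\frac{\operatorname{loss}(x)}{2D}\quad(x\in\Delta),\qquad \|x^*\|_\Xi^2\le\alpha^2\zeta^\top x^*=\alpha^2.$$

Let $e:=m-\mu$, $h:=\operatorname{osc}(e)/\alpha$, $h_0:=\min\{h,1/2\}$ and $\omega:=n\alpha^2/R^2\le1/16$. Choose $\beta\in(0,1]$ with $\beta h=h_0$, and set

$$f:=\frac\beta\alpha\big(e-(e^\top x^*)\mathbf 1\big),\qquad \delta:=\frac{h_0^2}2+4\omega\le\frac38,\qquad y:=\alpha(\zeta+f-\delta\mathbf 1).$$

We have $f^\top x^*=0$ and $\operatorname{osc}(f)=h_0$. Thus $|f_i|\le1/2$ and $|y_i|\le2\alpha$. Moreover $\sum_ix_i^*f_i^2\le h_0^2/4$, because a random variable with range $h_0$ has variance at most $h_0^2/4$. Using $\zeta_i\ge1/2$, we get

$$
\begin{aligned}
y^\top\Xi^{-1}y&=\sum_i\frac{x_i^*(\zeta_i+f_i-\delta)^2}{\zeta_i}+\frac{|y|^2}{R^2}\\
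&\le1-2\delta+2\Big(\frac{h_0^2}4+\delta^2\Big)+4\omega=1-\delta+2\delta^2\le1.
\end{aligned}
$$

For a robust portfolio $x$, the Cauchy–Schwarz inequality now gives

$$\|x\|_\Xi\ge y^\top x=\alpha+\frac{\alpha}{2D}\operatorname{loss}(x)+\beta e^\top(x-x^*)-\alpha\delta.$$

Substituting in (6) yields

$$\Big(1+\frac\alpha{2D}\Big)\operatorname{loss}(x)\le(1-\beta)\operatorname{osc}(e)+\alpha\delta=\alpha\Big(h-h_0+\frac{h_0^2}2+4\omega\Big).$$

The quantity $h-h_0+h_0^2/2$ equals $h^2/2$ if $h\le1/2$ and $h-3/8$ otherwise. In both cases it is at most $h^2$. Since $\alpha/(1+\alpha/(2D))\le\min\{\alpha,2D\}$, this proves (10).

For the second part, suppose that $D>0$ and $0<\varphi<1$. Then $R>8s\sqrt n$, so the stated $\alpha$ is admissible. It satisfies

$$\frac{s^2}{\alpha^2}=\frac{4n\alpha^2}{R^2}=\frac\varphi4,\qquad \alpha=\frac{2s}{\sqrt\varphi}.$$

Taking expectations in (10) gives the claim.

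In the remaining cases, take $\Xi=\epsilon^2I$. By (6), its expected loss is at most $\min\{D,s+\epsilon\}$. Hence $L(R)\le\min\{D,s\}$, which is (4) when $D=0$, $s=0$ or $\varphi=1$. □

Applying Theorem 1 to the uniform distribution on $T$ estimates and letting $R$ grow recovers Theorem 3 of Cornuéjols et al. (2022). Theorem 1 also covers Gaussian estimates and nonconvex restrictions such as cardinality constraints.

### 4.2. The bound is tight

**Theorem 2.** *Let $n\ge4$ and $D,s,R>0$, and define $\varphi$ as in (4). There is an instance of (2) with $\operatorname{osc}(\mu)\le D$ and two equally likely estimates, both satisfying $\operatorname{osc}(\hat\mu-\mu)=s$, for which*

$$L(R)\ge\frac1{2400}\min\{D\varphi,\ s\sqrt\varphi\}.$$

*Proof.* Take Example 1 with $g=\frac23\min\{D,s/\sqrt\varphi\}$, and let $\Xi$ be diagonal with radius at most $R$. By symmetry, assume $\xi_2\le\xi_3$. Let $m$ be the estimate with the plus sign, and let $x$ be its robust portfolio. It suffices to show that $\operatorname{loss}(x)>g\varphi/800$.

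Suppose otherwise. By (8),

$$|x-x^*|\le\frac{\sqrt\varphi}{20},\qquad\sum_{j\ge4}x_j\le\frac\varphi{800}.\tag{11}$$

In particular, $x_1\ge9/20$ and $x_2,x_3\ge1/5$. Put $Y:=g/4-\eta$. For assets 2 and 3, (7) reads

$$(\xi_2/N+\lambda)x_2=Y+s/2,\qquad(\xi_3/N+\lambda)x_3=Y-s/2.$$

Subtracting and using $\xi_2\le\xi_3$ gives $s\le(\xi_3/N+\lambda)(x_2-x_3)$. Thus $x_2>x_3$. We also have $\xi_3/N+\lambda\le Y/x_3\le5Y$ and $x_2-x_3\le\sqrt{2\varphi}/20$. Therefore

$$Y\ge\frac{\sqrt8\,s}{\sqrt\varphi}\ge4g.$$

For asset 1, (7) gives $\lambda x_1\le Y+g/4\le17Y/16$, so $\lambda\le12Y/5$. Since $x_2>x_3$, we have $m^\top x\ge\mu^\top x\ge g(3/8-1/800)\ge g/4$. Consequently

$$N=m^\top x-\eta-\tfrac38\lambda\ge Y-\tfrac9{10}Y=\tfrac1{10}Y.$$

For $j\ge4$, (7) and (11) give

$$z_j\ge Y-\tfrac54g-\lambda x_j\ge\big(1-\tfrac5{16}-\tfrac3{1000}\big)Y\ge\tfrac23Y.$$

Hence $x_j=Nz_j/\xi_j\ge Y^2/(15R^2)$. Finally, $n-3\ge n/4$ and $ns^2/R^2\ge\varphi^2/64$, so

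$$\sum_{j\ge4}x_j\ge\frac n4\cdot\frac{8s^2}{15\varphi R^2}\ge\frac\varphi{480}.$$

This contradicts (11). □

The proof shows where the cost of a diagonal matrix comes from. A large penalty is needed to stabilize the weights of the held assets, and that penalty moves wealth into assets that should be excluded. The next section measures both effects exactly.

## 5. Finding the best diagonal matrix of large radius

In this section, $\mathcal X$ is the set (2). The instance and the distribution of $\hat\mu$ are fixed. The positive constants $c$ and $C$ may depend on them and may change from line to line.

### 5.1. Regular instances

Let $S:=\{i:x_i^*>0\}$ and $b:=\Sigma x^*-v\mathbf 1$. Thus $b_i+v$ is the covariance of asset $i$ with the optimal portfolio. We call the instance *regular* if $x^{*\top}\Sigma x^*=v$, the vector $\mu$ is not constant on $S$, and

$$\mu=\gamma b+\nu\mathbf 1-r\quad\text{with }\gamma>0,\ \ \nu\in\mathbb R,\ \ r_i=0\ (i\in S),\ \ r_j>0\ (j\notin S).\tag{12}$$

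Condition (12) is strict complementarity for (1).

For fixed $\Sigma$ and $v$, almost every $\mu$ gives either a regular instance or $|S|=1$. To see this, suppose that $\mu$ has distinct entries and $|S|\ge2$. The optimality conditions of (1) give all the requirements except possibly $r_j>0$. They also show that $b$ is not constant on $S$, so $x^*$ lies on a smooth manifold of dimension $|S|-2$. For a given $S$ and $j\notin S$, the vectors (12) with $r_j=0$ are therefore smoothly parametrized by $n-1$ variables and form a null set.

Assume regularity from now on. For $x\in\mathcal X$ and $d:=x-x^*$, we have

$$\operatorname{loss}(x)=-\gamma\,b^\top d+r^\top x,\qquad -2b^\top d=\|d\|_\Sigma^2+(v-x^\top\Sigma x).\tag{13}$$

It follows that

$$|d|^2+|b^\top d|+\sum_{j\notin S}x_j\le C\operatorname{loss}(x).\tag{14}$$

Since $b^\top x^*=0$ and $b$ is not constant on $S$, the number $\bar\theta:=1/\max_{i\in S}b_i$ is positive and finite. Let $P$ be the orthogonal projector onto

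$$V:=\{d:\ \mathbf 1^\top d=b^\top d=0,\ \ d_j=0\text{ for }j\notin S\},$$

a space of dimension $|S|-2$. We call the estimates *dispersed* if $P\hat\mu$ is not almost surely constant. Estimates with nonsingular covariance are dispersed exactly when $|S|\ge3$.

For $\theta\in[0,\bar\theta]$, let $H_\theta$ be the sum of $\theta\Sigma$ and the diagonal matrix with entries $(1-\theta b_i)/x_i^*$ on $S$ and zero elsewhere. This matrix is positive definite on $V$. Let $G_\theta u$ be the unique $f\in V$ with $PH_\theta f=Pu$. The linear map $G_\theta$ is continuous in $\theta$ and has the same kernel as $P$. With $\bar m:=\mathbb E\hat\mu$, define the continuous functions

$$A(\theta):=\sum_{j\notin S}r_j(1-\theta b_j)_+,\qquad B(\theta):=\frac\gamma2\,\mathbb E\|G_\theta(\hat\mu-\bar m)\|_\Sigma^2,\qquad W(\theta):=\max_{i\in S}\frac{1-\theta b_i}{x_i^*}.$$

The function $A$ measures the loss from excluded assets, and $B$ measures the loss from fluctuations among held assets. If the estimates are dispersed, $B$ is positive on $[0,\bar\theta]$. Otherwise it vanishes identically.

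### 5.2. Analysis of the robust portfolio near the optimum

For a positive definite diagonal matrix $\Xi$, put

$$a:=\|x^*\|_\Xi,\qquad q:=\Xi x^*/a^2.$$

The next three propositions are proved in the E-Companion. The first two linearize the optimality conditions, as in standard perturbation analysis (Bonnans and Shapiro 2000), with error bounds that are uniform over all diagonal matrices.

**Proposition 2.** *The following hold with constants independent of $\Xi$.*

1. *For each $M$ there are $\ell_0,C>0$ such that $|Pm-aPq|\le C(1+a)\sqrt{\operatorname{loss}(m,\Xi)}$ whenever $|m|\le M$ and $\operatorname{loss}(m,\Xi)\le\ell_0$.*
2. *If the estimates are dispersed, then $\mathbb E\operatorname{loss}(\hat\mu,\Xi)\ge c/(1+a)^2$.*

**Proposition 3.** *Let $\Xi_k$ be positive definite diagonal matrices with $a_k\to\infty$ and $q_k\to q$. Let $x_k$ be their robust portfolios for a fixed $m$, and suppose that $\operatorname{loss}(x_k)\to0$.*

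1. *There is a unique $\theta\in[0,\bar\theta]$ with $q_i=1-\theta b_i$ for all $i\in S$. In the notation of (7),*
$$\frac{N_k}{a_k}\to1,\qquad\frac{\lambda_k}{a_k}\to\theta,\qquad\frac{\xi_{k,j}\,x_{k,j}}{a_k^2}\to(1-\theta b_j)_+\quad(j\notin S).$$
2. *If also $a_k^2\operatorname{loss}(x_k)$ is bounded and $a_kPq_k\to u$, then $a_k(x_k-x^*)\to G_\theta(m-u)$.*

For the upper bounds we use the diagonal matrices

$$\xi_i=\frac{a^2(1-\theta b_i)+a(\bar m_i-\bar m^\top x^*)}{x_i^*}\quad(i\in S),\qquad\xi_j=R^2\quad(j\notin S).\tag{15}$$

They satisfy $x^{*\top}\Xi x^*=a^2$, in agreement with our notation, and $aPq=P\bar m$. As $a\to\infty$, we have $q_i\to1-\theta b_i$ for $i\in S$.

**Proposition 4.** *Fix $\theta\in(0,\bar\theta)$. There are $c,C>0$ such that, for all $a\ge1/c$ and $R>0$, the matrix (15) is positive definite and*

$$\operatorname{loss}(m,\Xi)\le C\Big(\frac{|P(m-\bar m)|^2}{a^2}+\frac{a^2}{R^2}\Big)\quad\text{whenever }1+|m|\le ca.\tag{16}$$

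*If $\theta b_j>1$ for all $j\notin S$, the term $a^2/R^2$ can be omitted.*

### 5.3. The optimal value of the bilevel program

We call the instance *separated* if $b_j>\max_{i\in S}b_i$ for all $j\notin S$. This includes the case in which all assets are held.

**Theorem 3.** *Consider a regular instance of (2), and let $\hat\mu$ have finite second moments.*

1. *We have*
$$\lim_{R\to\infty}R\,L(R)=2\min_{0\le\theta\le\bar\theta}\sqrt{A(\theta)B(\theta)}.$$
*The limit is positive if and only if the estimates are dispersed and $b_j<\max_{i\in S}b_i$ for some $j\notin S$.*
2. *If the instance is separated, then*
$$\lim_{R\to\infty}R^2L(R)=\min\{B(\theta)W(\theta):\ 0\le\theta\le\bar\theta,\ A(\theta)=0\}.$$
*This limit is positive if and only if the estimates are dispersed.*
3. *If $\hat\mu$ is bounded and the estimates are not dispersed, then $L(R)=O(R^{-2})$. If the instance is also separated, some positive definite diagonal matrix has zero loss almost surely.*

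*Proof.* If $b_j<1/\bar\theta$ for some $j\notin S$, then $A>0$ on $[0,\bar\theta]$. Otherwise $A(\bar\theta)=0$. Also $W>0$, because $\sum_{i\in S}x_i^*(1-\theta b_i)=1$. Together with the properties of $B$, these facts give the positivity criteria. We prove the two limit formulas together, taking $p=1$ for the first and $p=2$ for the second.

*Lower bounds.* We may assume that the claimed limit is positive and that $\Lambda:=\liminf_{R\to\infty} R^pL(R)$ is finite. Choose $R_k\to\infty$ and diagonal matrices $\Xi_k$ of radius at most $R_k$ such that $R_k^p\,\mathbb E\,\ell_k(\hat\mu)\to\Lambda$, where $\ell_k(m):=\operatorname{loss}(m,\Xi_k)$. Proposition 2(2) gives $a_k^2\ge cR_k^p$ for large $k$.

By Fatou's lemma, some $m_0$ has $\liminf_kR_k^p\ell_k(m_0)<\infty$. The vectors $q_k$ are bounded, since they are nonnegative, vanish outside $S$ and satisfy $q_k^\top x^*=1$. Pass to a subsequence on which $R_k^p\ell_k(m_0)$ is bounded and $q_k\to q$. Proposition 3(1), applied to $m_0$, provides a number $\theta$ that depends only on $q$. From (13) and $\xi_{k,j}\le R_k^2$, we get

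$$\ell_k(m_0)\ge\frac{a_k^2}{R_k^2}\big(A(\theta)+o(1)\big).\tag{17}$$

For $p=1$ we have $A(\theta)>0$, so (17) implies $a_k^2=O(R_k)$. For $p=2$ we have $a_k^2\le R_k^2$ directly. In both cases $a_k^2\ell_k(m_0)$ is bounded, and Proposition 2(1) shows that $a_kPq_k$ is bounded. Pass to a further subsequence on which

$$a_k^2/R_k^p\to t\in(0,\infty),\qquad a_kPq_k\to u.$$

We claim that, for every $m$,

$$\liminf_kR_k^p\ell_k(m)\ge\frac\gamma{2t}\|G_\theta(m-u)\|_\Sigma^2+\begin{cases}tA(\theta),&p=1,\\0,&p=2.\end{cases}\tag{18}$$

This is clear if the left side is infinite. Otherwise, apply both parts of Proposition 3 along a subsequence that realizes the lower limit. By (13), $\ell_k(m)\ge\frac\gamma2\|x_k-x^*\|_\Sigma^2+r^\top x_k$. The first summand gives the first term of (18). For $p=1$, the second summand gives $tA(\theta)$, as in (17).

The function $u\mapsto\mathbb E\|G_\theta(\hat\mu-u)\|_\Sigma^2$ is minimized at $u=\bar m$. For $p=1$, Fatou's lemma and (18) therefore give

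$$\Lambda\ge B(\theta)/t+tA(\theta)\ge2\sqrt{A(\theta)B(\theta)}.$$

For $p=2$ they give $\Lambda\ge B(\theta)/t$. In this case, (17) and $\ell_k(m_0)\to0$ force $A(\theta)=0$. The constraints $\xi_{k,i}=a_k^2q_{k,i}/x_i^*\le R_k^2$ for $i\in S$ force $tW(\theta)\le1$. Hence $\Lambda\ge B(\theta)W(\theta)$.

*Upper bounds.* For $p=1$, choose any $\theta\in(0,\bar\theta)$ and $t>0$. For $p=2$, the zero set of $A$ is $[\theta_0,\bar\theta]$, where $\theta_0:=1/\min_{j\notin S}b_j<\bar\theta$, or $\theta_0:=0$ if all assets are held. In that case choose $\theta\in(\theta_0,\bar\theta)$ and $0<t<1/W(\theta)$.

Use the matrix (15) with $a^2=tR^p$. It is feasible in (5) for large $R$. When $1+|m|>ca$, the loss is at most $D\le D(1+|m|)^2/(ca)^2$. Combining this with Proposition 4 gives, for all large $R$ and all $m$,

$$R^p\operatorname{loss}(m,\Xi)\le C(1+|m|)^2.\tag{19}$$

For each fixed $m$, both parts of Proposition 3 now apply along every sequence $R\to\infty$, with the chosen $\theta$ and $u=P\bar m$. Since $\lambda/a\to\theta>0$, the risk constraint is tight for large $R$. Then (13) becomes

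$$\operatorname{loss}(x)=\frac\gamma2\|x-x^*\|_\Sigma^2+r^\top x.$$

For $p=1$, the equalities $\xi_j=R^2$ for $j\notin S$ give $R\,r^\top x\to tA(\theta)$. For $p=2$ and $j\notin S$, the argument of the positive part in (7) equals $a(1-\theta b_j+o(1))$. This is eventually negative, so $x_j=0$.

By (19) and dominated convergence, $R^p\,\mathbb E\operatorname{loss}(\hat\mu,\Xi)$ tends to $B(\theta)/t+tA(\theta)$ when $p=1$, and to $B(\theta)/t$ when $p=2$. Taking the infimum over the permitted $t$ and $\theta$, and using continuity, proves parts 1 and 2.

*Part 3.* Here $P(\hat\mu-\bar m)=0$ almost surely. Fix $\theta\in(0,\bar\theta)$, and then fix $a$ so large that $1+|\hat\mu|\le ca$ almost surely. For large $R$ the matrix (15) is feasible in (5), and (16) bounds its loss by $Ca^2/R^2$. In the separated case, choosing $\theta\in(\theta_0,\bar\theta)$ removes this term. □

When the limit in part 1 or part 2 is positive, the proof also gives nearly optimal solutions of the nonconvex program (5). For each $\epsilon>0$, suitable fixed values of $\theta$ and $t$ make (15) optimal within a factor $1+\epsilon$ for all large $R$. They are found by solving (1) once and minimizing a function of one variable.

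Part 3 applies to a single estimate. On regular instances, it adds a rate to Theorem 1 of Cornuéjols et al. (2022). It also extends their zero-loss result, Theorem 2, from optimal portfolios that hold every asset to separated instances.

**Example 1 (continued).** Here $b=\frac18(1,-1,-1,-3,\dots,-3)$, $\gamma=g$, $r_j=g$ for $j\ge4$, and $\bar\theta=8$. The space $V$ is spanned by $(0,1,-1,0,\dots,0)$, and $H_\theta$ acts on it as multiplication by $4(1+3\theta/8)$. Thus

$$A(\theta)=(n-3)g\Big(1+\frac{3\theta}8\Big),\qquad B(\theta)=\frac{gs^2}{64(1+3\theta/8)^2}.$$

The product is smallest at $\theta=8$, and Theorem 3 gives

$$L(R)\sim\frac{gs\sqrt{n-3}}{8R}.$$

As $\epsilon\to0$, a diagonal matrix needs radius $(1+o(1))\,gs\sqrt{n-3}/(8\epsilon)$ to reach expected loss $\epsilon$. A general matrix of radius $s$ suffices for every $\epsilon>0$.

## 6. Conclusion

We have determined, up to an absolute constant and for $n\ge4$, the worst-case loss of the best diagonal estimation-error matrix of a given radius. For regular mean-variance instances with dispersed estimates, we have also found the exact rate and leading constant, with one exception. When $\min_{j\notin S}b_j=\max_{i\in S}b_i$, Theorem 3 and Proposition 2 show only that $L(R)$ is $o(R^{-1})$ and $\Omega(R^{-2})$.

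Our matrices depend on the true expected returns. If (9) is built from a proxy $\mu'$, then (10) bounds the loss measured with $\mu'$, and the true loss exceeds that loss by at most $\operatorname{osc}(\mu-\mu')$. How best to choose a diagonal matrix from the data alone is not settled here.

# E-Companion

## EC.1. Additional proofs

Throughout, $x$ is the robust portfolio for $m$, $d:=x-x^*$ and $\ell:=\operatorname{loss}(x)$. Eliminating $\eta$ from (7) gives

$$z_i=\big(N+m_i-m^\top x-\lambda(b+\Sigma d)_i\big)_+.\tag{EC.1}$$

The projector $P$ annihilates $\mathbf 1$, $b$ and every vector supported outside $S$.

### EC.1.1. Proof of Proposition 2

Let $Q$ be diagonal, with $Q_{ii}=\xi_i/a^2$ for $i\in S$ and zero entries elsewhere. Then $Qx^*=q$ and $x^{*\top}Qx^*=1$. In particular, $Q_{ii}\le(x_i^*)^{-2}$ on $S$, so $Q$ and $q$ are bounded independently of $\Xi$. Define

$$N_S:=a\sqrt{x^\top Qx}=a\sqrt{1+2q^\top d+d^\top Qd}\le N.$$

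Suppose that $|m|\le M$ and $\ell\le\ell_0\le1$. By (14), $|d|\le C\sqrt\ell$. For small $\ell_0$, we therefore have $x_i>0$ on $S$ and $a/2\le N_S\le2a$.

Choose $i\in S$ with $b_i>0$, and reduce $\ell_0$ so that $(b+\Sigma d)_i\ge b_i/2$. Since $z_i>0$, (EC.1) gives $\lambda\le C(1+N)$. Applying (EC.1) to all coordinates then gives $|z|\le C(1+N)$. Consequently

$$0\le N-N_S\le\frac{N^2-N_S^2}{N}=\sum_{j\notin S}z_jx_j\le C(1+N)\ell.$$

Reduce $\ell_0$ again so that $C\ell_0\le1/2$. Then $N\le4a+1$, and hence

$$\lambda\le C(1+a),\qquad N-N_S\le C(1+a)\ell,\qquad|N-a|\le C(1+a)\sqrt\ell.\tag{EC.2}$$

Since $N\ge N_S\ge a/2$, we have $|a^2/N-a^2/N_S|\le4(N-N_S)$. Taylor's formula gives $a^2/N_S=a(1-q^\top d+O(\ell))$. On the coordinates in $S$, it follows that

$$z=\frac{a^2}N(q+Qd)=a(1-q^\top d)\,q+aQd+O\big((1+a)\ell\big).$$

On these coordinates, (EC.1) holds without the positive part. Applying $P$ yields

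$$Pm=(1-q^\top d)\,aPq+P(aQ+\lambda\Sigma)d+O\big((1+a)\ell\big),\tag{EC.3}$$

with an implied constant independent of $\Xi$. Part 1 follows from (EC.2), (EC.3) and $|d|\le C\sqrt\ell$.

For part 2, let $\hat\mu'$ be an independent copy of $\hat\mu$, and let $\ell$ and $\ell'$ be the losses for the two estimates. Because the estimates are dispersed, there are $M,c_1>0$ for which the event

$$|\hat\mu|\le M,\qquad|\hat\mu'|\le M,\qquad|P(\hat\mu-\hat\mu')|\ge c_1$$

has positive probability. This event does not depend on $\Xi$. On it, either $\max\{\ell,\ell'\}>\ell_0$, or part 1 gives $c_1\le C(1+a)(\sqrt\ell+\sqrt{\ell'})$. In both cases $\ell+\ell'\ge c/(1+a)^2$. Taking expectations completes the proof. □

### EC.1.2. Proof of Proposition 3

The estimates (EC.2) and (EC.3) hold for large $k$. They show that $N_k/a_k\to1$ and that $\lambda_k/a_k$ is bounded. For $i\in S$,

$$\frac{z_{k,i}}{a_k}=\frac{a_k}{N_k}\,q_{k,i}\,\frac{x_{k,i}}{x_i^*}\to q_i.$$

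Divide (EC.1) by $a_k$, dropping the positive part on $S$. Every limit point $\theta$ of $\lambda_k/a_k$ then satisfies $q_i=1-\theta b_i$ for all $i\in S$. These equations determine $\theta$, because $b$ does not vanish on $S$. Thus $\lambda_k/a_k\to\theta$. The inequalities $\lambda_k\ge0$ and $q\ge0$ give $0\le\theta\le\bar\theta$. For $j\notin S$, (EC.1) gives

$$\frac{\xi_{k,j}\,x_{k,j}}{a_k^2}=\frac{N_k}{a_k}\cdot\frac{z_{k,j}}{a_k}\to(1-\theta b_j)_+.$$

This proves part 1.

Under the hypotheses of part 2, we have $a_k\operatorname{loss}(x_k)\to0$. By (14), the sequence $a_kd_k$ is bounded, and each of its limit points $f$ lies in $V$. Moreover, $Q_k+(\lambda_k/a_k)\Sigma\to H_\theta$ and $q_k^\top d_k\to0$. Passing to the limit in (EC.3) gives $Pm=u+PH_\theta f$. Since $u\in V$, this says that $f=G_\theta(m-u)$. The limit point is unique, so the sequence converges. □

### EC.1.3. Proof of Proposition 4

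Put $\tilde m:=\bar m-(\bar m^\top x^*)\mathbf 1$. Since $1-\theta b_i>0$ on $S$, the matrix (15) is positive definite for $a\ge1/c$ once $c\le1$ is small enough. In what follows, $C$ does not depend on $c$.

Let $\rho:=-b^\top d$ and $\tau:=\sum_{j\notin S}x_j$. By (13),

$$\rho\ge0,\qquad|d|^2\le C\rho,\qquad\ell\le C(\rho+\tau).$$

The vector $d-Pd$ is a fixed linear function of the quantities $\mathbf 1^\top d$, $b^\top d$ and $(d_j)_{j\notin S}$ that define $V$. Hence $|d-Pd|\le C(\rho+\tau)$.

Optimality of $x$ gives $0\le\|x\|_\Xi\le a+m^\top d$. Squaring, we obtain

$$2x^{*\top}\Xi d+d^\top\Xi d\le2a\,m^\top d+(m^\top d)^2.$$

From (15), we have $d^\top\Xi d\ge R^2\tau^2/n$ and

$$x^{*\top}\Xi d=a^2\theta\rho+a\,\bar m^\top d-\sum_{j\notin S}\big(a^2(1-\theta b_j)+a\tilde m_j\big)x_j.$$

Substituting and dividing by $2a^2$ gives

$$\theta\rho+\frac{R^2\tau^2}{2na^2}\le\frac{(m-\bar m)^\top d}a+\frac{(m^\top d)^2}{2a^2}+\sum_{j\notin S}\Big(1-\theta b_j+\frac{\tilde m_j}a\Big)x_j.$$

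Now assume $1+|m|\le ca$. Splitting $d=Pd+(d-Pd)$ bounds the first term on the right by

$$C\,|P(m-\bar m)|\sqrt\rho/a+Cc(\rho+\tau).$$

The second term is at most $Cc\rho$, and $|\tilde m_j|/a\le Cc$. Choose $c$ so small that the multiples of $c\rho$ add up to at most $\theta\rho/4$. The arithmetic-geometric mean inequality bounds the term containing $\sqrt\rho$ by $\theta\rho/4+C|P(m-\bar m)|^2/a^2$. We arrive at

$$\frac{\theta\rho}2+\frac{R^2\tau^2}{2na^2}\le C\frac{|P(m-\bar m)|^2}{a^2}+\sum_{j\notin S}(1-\theta b_j+Cc)\,x_j.\tag{EC.4}$$

The last sum is at most $C_1\tau$ for some constant $C_1>0$. Add $\tau$ to both sides and use

$$(C_1+1)\tau\le\frac{R^2\tau^2}{2na^2}+\frac{n(C_1+1)^2a^2}{2R^2}.$$

This bounds $\theta\rho/2+\tau$, and hence $\ell$, by the right side of (16).

Finally, suppose that $\theta b_j>1$ for all $j\notin S$. After reducing $c$, the last sum in (EC.4) is at most $-c'\tau$ for some $c'>0$. Moving it to the left gives (16) without the term $a^2/R^2$. □
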